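# Global Optimality in Covariance Matching: The Exact Eigenvalue Gap and Hardness Below It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DACoM model of Li and Zhang minimizes $\|P^TAP\|_F^2+\mathrm{tr}(P^TBP)$ over matrices $P$ with $d$ orthonormal columns, where $A=\mathrm{diag}(C_s,-C_t)$ contains the source and target covariances. They proved that a KKT point with eigenvalue gap $\delta\ge2\|A\|_2^2$ is a local minimizer. A recent theorem on general quadratic programs gives global optimality for $\delta>\|A\|_2^2$. We show that, over all symmetric $B$, the exact threshold for both conclusions is $\kappa=\|C_s\|_2\|C_t\|_2$, and that $\kappa$ is also a computational threshold. Given a KKT point with $\delta\ge(1-\epsilon)\kappa$, for any fixed $\epsilon\in(0,1)$ and with $d$ part of the input, deciding whether it is a global minimizer is coNP-hard. Its value is within $2\epsilon\kappa d$ of the minimum, whereas approximating the minimum within $c\,\epsilon\kappa d$ is NP-hard. Both hardness results hold when $C_s$ and $C_t$ are fixed positive rational multiples of the identity, and $c>0$ depends only on these multiples. We also give a second global certificate, which does not involve $\delta$ and is governed by the remaining covariance mismatch, and an iteration that converges linearly from every start if some KKT point has $\delta>\kappa$.

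**Index Terms**—Covariance matching, domain adaptation, nonlinear eigenvalue problem, global optimality, hardness of approximation

## 1 Introduction

Domain adaptation uses labelled data from a source domain to learn a classifier for a target domain in which labels are scarce. The DACoM method of Li and Zhang [1] maps the two domains into one low-dimensional space so that their covariances nearly agree, while retaining neighborhood and label information. The map solves a nonconvex quartic problem with orthogonality constraints, and it is computed from a nonlinear eigenvalue equation.

The main theorem of [1] states that a solution of this equation is a local minimizer if its eigenvalue gap $\delta$ is at least $2\|A\|_2^2$. The strongest applicable result known to us is due to Tang, Khoo, Lai and Lim [2], and gives global optimality for $\delta>\|A\|_2^2$. These results leave open how small the gap may be, and whether another efficient method could settle optimality when the gap test narrowly fails.

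We answer both questions for the matrix problem, in which $B$ is an arbitrary symmetric matrix. Let $\kappa=\|C_s\|_2\|C_t\|_2$.

1. A KKT point with $\delta\ge\kappa$ is a global minimizer. For every pair of nonzero covariances and every $d$, no smaller gap guarantees even local optimality (Theorem 4.1).
2. The problem becomes hard immediately below $\kappa$, already for isotropic covariances. If $d$ is part of the input and only $\delta\ge(1-\epsilon)\kappa$ is known, deciding global optimality is coNP-hard. Unless P = NP, the best worst-case additive error attainable in polynomial time is then of order $\epsilon\kappa d$ (Theorem 6.1).
3. A second sufficient condition replaces $\kappa$ by a quantity that vanishes with the covariance mismatch. It certifies instances on which the semidefinite relaxation of [2] is not exact (Theorem 4.2).
4. If some KKT point has $\delta>\kappa$, a relaxed eigen-updating iteration converges to it linearly from every start (Theorem 5.1).

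Section 2 reviews earlier work, and Section 3 states the problem. Sections 4, 5 and 6 treat optimality, the algorithm and hardness. Section 7 concludes. The theorems are proved in Appendix A.

## 2 Related Work

Li and Zhang prove the local result above [1, Theorem 4.1]. They also prove that their eigen-updating iteration converges if the gaps along its trajectory eventually stay above a fixed number larger than $\|A\|_2^2$ [1, Theorem 5.1].

Tang et al. [2, Lemma 4.2] show that the Shor relaxation of a quadratic program over projectors is exact if some projector is the lowest spectral projector of its own gradient, with a gap exceeding the norm of the Hessian. For DACoM this reads $\delta>\|A\|_2^2$. Their condition on the data alone [2, Theorem 4.3] reads $\lambda_{d+1}(B)-\lambda_d(B)>2(1+\sqrt{2d})\|A\|_2^2$. The sufficiency part of our Theorem 4.1 is a short refinement of their argument that uses only the negative part of the Hessian.

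Ayral et al. [3] minimize $\mathrm{tr}(BX)-\frac12\mathrm{tr}(AXAX)$, whose quadratic term has the sign opposite to ours. They use $X^2=X$ to obtain a convex extension. Fisher and Garber [4] derive quadratic growth and linear rates for convex subspace problems from an eigenvalue gap. Section 5 combines these two ideas.

Quadratic optimization over projectors is NP-hard in general [5], and [2] gives hard instances near its own condition on the data. Those reductions encode a graph in the Hessian. Hardness is also known for some structured problems with orthogonality constraints [6], [7]. Theorem 6.1 has two further requirements: the Hessian is prescribed, and the instance must have a KKT point whose gap is arbitrarily close to the exact threshold. Our proof borrows the idea of second-order perturbation gadgets from Hamiltonian complexity [8], and the passage from Cayley expanders to approximate commutation from work on quantum expanders [9].

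## 3 The DACoM Problem

### 3.1 Problem Statement

Let $C_s$ and $C_t$ be nonzero positive semidefinite matrices of orders $p_s$ and $p_t$. Put $p=p_s+p_t$ and

$$A=\mathrm{diag}(C_s,-C_t),\qquad \sigma_s=\|C_s\|_2,\qquad \sigma_t=\|C_t\|_2,\qquad \kappa=\sigma_s\sigma_t .$$

For a symmetric $B$ and $1\le d<p$, the problem is

$$f_*=\min_{P\in\mathbb R^{p\times d},\ P^TP=I}f(P),\qquad f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP).\tag{1}$$

In [1], $B$ collects the graph and label terms. Adding a multiple of $I$ to $B$ changes no minimizer and no gap, so every $B$ below may be taken positive definite.

The objective depends only on $X=PP^T$, and we also write $f(X)=\mathrm{tr}(AXAX)+\mathrm{tr}(BX)$. Uniqueness and strictness of minimizers always refer to $X$. Let $\mathcal G$ be the set of rank-$d$ orthogonal projectors, and let

$$\mathcal F=\{Y:0\preceq Y\preceq I,\ \mathrm{tr}\,Y=d\}$$

be its convex hull. Eigenvalues are listed in increasing order. We write $\langle U,V\rangle=\mathrm{tr}(U^TV)$, $[U,V]=UV-VU$ and $\{U,V\}=UV+VU$.

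### 3.2 Motivation

Put $M(X)=AXA+\frac12B$. For $\Delta=Y-X$ we have the exact expansion

$$f(Y)-f(X)=2\langle M(X),\Delta\rangle+\mathrm{tr}(A\Delta A\Delta).\tag{2}$$

Only the block of $\Delta$ that links the two domains contributes negatively to the last term. This is why the product $\sigma_s\sigma_t$ appears. For isotropic covariances, a gap equal to $\kappa$ cancels this contribution in all such directions at once. There can then be exponentially many tied minimizers, and a small change of $B$ can make the choice among them hard.

## 4 Global Optimality

### 4.1 KKT Conditions

Let $[P,P_\perp]$ be orthogonal. For a symmetric matrix $L$, define the signed gap

$$\mathrm{gap}_P(L)=\lambda_{\min}(P_\perp^TLP_\perp)-\lambda_{\max}(P^TLP).$$

The point $P$ is *stationary* for (1) exactly when $M(X)$ commutes with $X$. Put $\delta(P)=\mathrm{gap}_P(M(X))$. Following [1], a stationary point is a *KKT point* if it spans eigenvectors for the $d$ smallest eigenvalues of $M(X)$. This means $\delta(P)\ge0$, and then $\delta(P)=\lambda_{d+1}(M(X))-\lambda_d(M(X))$.

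**Theorem 4.1.** *(i) Let $P$ be stationary, and let $\delta=\delta(P)$. Then*

$$f(Y)-f(X)\ge(\delta-\kappa)\|Y-X\|_F^2\qquad\text{for all }Y\in\mathcal G.$$

*Hence $P$ is a global minimizer if $\delta\ge\kappa$, and the unique one if $\delta>\kappa$. If $\delta<\kappa$, then $f(P)-f_*\le2d(\kappa-\delta)$.*

*(ii) For every $C_s,C_t,d$ as in Section 3.1 and every $\delta\in[0,\kappa)$, there is a symmetric $B$ for which (1) has a KKT point with gap $\delta$ that is not a local minimizer.*

The proof is in Appendix A.1. Since $\|A\|_2=\max(\sigma_s,\sigma_t)$, the threshold $\kappa$ is smaller than that of [2] by the factor $\max(\sigma_s,\sigma_t)/\min(\sigma_s,\sigma_t)$. It is smaller than that of [1] by twice this factor.

### 4.2 Optimality Without the KKT Gap

No better guarantee can be stated in terms of $A$ and $\delta$ alone. One can do better on individual instances by using the remaining covariance mismatch $P^TAP$.

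**Theorem 4.2.** *Let $P$ be stationary and $\mu\in\mathbb R$. Put $\rho=\|P^TAP-\mu I\|_2$ and*

$$g_\mu=\mathrm{gap}_P(B+2\mu A)-2\rho\|A-\mu I\|_2-3\rho^2 .$$

*Then $f(Y)-f(X)\ge\frac12g_\mu\|Y-X\|_F^2$ for all $Y\in\mathcal G$. In particular, $P$ is a global minimizer if $g_\mu\ge0$ for some $\mu$. For $d=1$ and $p\ge3$, this condition is also necessary.*

The proof is in Appendix A.2. The last assertion follows from Brickman's convexity theorem [10].

The coefficient $2$ of $\rho\|A-\mu I\|_2$ cannot be lowered. To see this, take $A=\mathrm{diag}(\rho,-1)$ with small $\rho>0$, $B=\mathrm{diag}(0,b)$, $P=e_1$ and $\mu=0$. Then $P$ is not a local minimizer when $b<2\rho+2\rho^2$.

The theorem applies in cases where the gap test does not. Let $A=\mathrm{diag}(I_{p/2},-I_{p/2})$ with $p>2d$. Choose $P$ with $P^TAP=\mu I$, and put $B=b(I-X)-2\mu A$ with $b>0$. Then $M(X)P=0$ and $g_\mu=b$, so $P$ is certified as the unique global minimizer.

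- If $P$ consists of the first $d$ coordinate vectors, then $\mu=1$ and $\delta(P)=b/2-1$. For $b<2$, the global minimizer is not a KKT point in the sense of [1].
- If $P^TAP=0$, then $\delta(P)=b/2$ and $f_*=0$. For small $b$, the Shor relaxation of [2] is not exact. Indeed, let $y=d/p$ and consider the two equally likely matrices
$$yI\pm\sqrt{y-y^2}\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
They have trace $d$ and satisfy $Y^2=Y$ on average, so their first two moments are feasible for that relaxation. The resulting value is $2d^2/p-d+bd(1-y)$, which is negative for small $b$.

### 4.3 Kernelization

The kernel model of [1] also has the form (1), with $C_s=K_sH_sK_s^T/n_s$ and $C_t=K_tH_tK_t^T/n_t$. Here $K_s,K_t$ are the kernel matrices, $H_s,H_t$ are the centering matrices, and $n_s,n_t$ are the sample sizes. Both certificates and the results of Section 5 apply to it unchanged.

## 5 Algorithm

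### 5.1 Relaxed Eigen-Updating

The function

$$F(Y)=\mathrm{tr}(AYAY)+\mathrm{tr}(BY)+\kappa(\|Y\|_F^2-d)$$

is convex and agrees with $f$ on $\mathcal G$. Projected gradient descent for $F$ on $\mathcal F$ takes the following form, where the projection formula is that of [4, Lemma 1]. Each iteration uses one symmetric eigendecomposition.

**Algorithm 1.** Relaxed eigen-updating

Inputs: $A$, $B$, $d$ and any $Y_0\in\mathcal F$. For $k=0,1,\dots$:

1. Compute the eigendecomposition $\big(\|A\|_2^2Y_k-M(Y_k)\big)/(\|A\|_2^2+\kappa)=\sum_i\lambda_iu_iu_i^T$.
2. Find $\vartheta$ such that the numbers $y_i=\min(1,\max(0,\lambda_i-\vartheta))$ sum to $d$.
3. Set $Y_{k+1}=\sum_iy_iu_iu_i^T$.

Output: eigenvectors for the $d$ largest eigenvalues of the last iterate.

### 5.2 Convergence Analysis

**Theorem 5.1.** *Suppose that (1) has a stationary point $P$ with gap $\delta$.*

*(i) If $\delta>\kappa$, then for every $Y_0\in\mathcal F$,*

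$$\|Y_k-PP^T\|_F^2\le\left(\frac{\|A\|_2^2+\kappa}{\|A\|_2^2+\delta}\right)^k\|Y_0-PP^T\|_F^2 .$$

*(ii) If $\delta\le\kappa$, then $0\le f_*-\min_{\mathcal F}F\le2d(\kappa-\delta)$.*

**Corollary 5.2.** *If $\lambda_{d+1}(B)-\lambda_d(B)>2(\|A\|_2^2+\kappa)$, then (1) has a unique global minimizer, and Algorithm 1 converges to it linearly from every start.*

Both statements are proved in Appendix A.3. The algorithm does not need to know $P$ or $\delta$, and nothing is assumed about its trajectory. For DACoM, the corollary removes the factor $\sqrt d$ from [2, Theorem 4.3].

## 6 Hardness Below the Threshold

The following theorem shows that the threshold, and the order of the loss below it, cannot be improved by any efficient method unless P = NP.

**Theorem 6.1.** *Fix positive rationals $\sigma_s,\sigma_t$. There is $c=c(\sigma_s,\sigma_t)>0$ such that the following holds for every rational $\epsilon\in(0,1)$. Consider inputs consisting of $d$, the matrix $A=\mathrm{diag}(\sigma_sI_d,-\sigma_tI_d)$, a rational symmetric matrix $B$, and a rational KKT point $P$ with*

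$$\delta(P)\ge(1-\epsilon)\kappa .$$

*(i) It is coNP-hard to decide whether $P$ is a global minimizer, even if $P$ is promised to be a strict local minimizer.*

*(ii) It is NP-hard to approximate $f_*$ within additive error $c\,\epsilon\kappa d$.*

The proof occupies Appendices A.4–A.6. On the same inputs, Theorem 4.1 gives $0\le f(P)-f_*\le2\epsilon\kappa d$. Thus returning $f(P)$ is worst-case optimal among polynomial-time algorithms, up to a factor independent of $\epsilon$ and $d$, unless P = NP. The case $\sigma_s=\sigma_t=1$ corresponds to whitened data in both domains.

## 7 Conclusion

The product $\|C_s\|_2\|C_t\|_2$ is the exact gap at which the KKT conditions of DACoM imply optimality, both local and global. Above it, the minimizer can be found at a linear rate from any start. Below it, deciding optimality is hard in the worst case, and the unavoidable additive error grows linearly with the shortfall. Theorem 4.2 still certifies some instances with an arbitrarily small or negative gap.

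The positive results hold for every symmetric $B$. The lower bounds use the freedom to choose $B$, and we do not claim that the hard matrices arise from the particular graph and label terms of [1].

## Appendix A

### A.1 Proof of Theorem 4.1

We use a standard inequality; compare [2, Lemma 4.1] and [4, Lemma 3].

**Lemma A.1.** *Let $X=PP^T$, $Y\in\mathcal F$, $\Delta=Y-X$ and $\omega=\mathrm{tr}((I-X)Y)\in[0,d]$. Then $\|\Delta\|_F^2\le2\omega$, with equality if $Y\in\mathcal G$. If a symmetric $L$ commutes with $X$, then $\langle L,\Delta\rangle\ge\omega\,\mathrm{gap}_P(L)$.*

*Proof.* The first claim follows from $\|\Delta\|_F^2=\mathrm{tr}\,Y^2-d+2\omega$. For the second, write

$$\langle L,\Delta\rangle=\langle P_\perp^TLP_\perp,\,P_\perp^TYP_\perp\rangle-\langle P^TLP,\,I-P^TYP\rangle .$$

Both $P_\perp^TYP_\perp$ and $I-P^TYP$ are positive semidefinite with trace $\omega$. ∎

(i) The eigenvalues $a_i$ of $A$ lie in $[-\sigma_t,\sigma_s]$. In an eigenbasis of $A$, every symmetric $\Delta$ therefore satisfies

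$$-\kappa\|\Delta\|_F^2\le\mathrm{tr}(A\Delta A\Delta)=\sum_{i,j}a_ia_j\Delta_{ij}^2\le\|A\|_2^2\|\Delta\|_F^2.\tag{3}$$

Insert (3) and Lemma A.1 into (2). The last assertion uses $\|\Delta\|_F^2\le2d$.

(ii) Let $u,v$ be unit eigenvectors of $A$ for $\sigma_s$ and $-\sigma_t$. Choose $P$ with first column $u$ and $P^Tv=0$, and put $B=2\delta(I-X)-2AXA$. Then $M(X)=\delta(I-X)$, so $P$ is a KKT point with gap $\delta$. By (2), replacing $u$ with $u\cos t+v\sin t$ changes $f$ by

$$2(\delta-\kappa)\sin^2t+(\sigma_s+\sigma_t)^2\sin^4t .$$

This is negative for small $t\ne0$. ∎

### A.2 Proof of Theorem 4.2

Replacing $(A,B)$ by $(A-\mu I,B+2\mu A)$ changes $f$ on $\mathcal G$ by a constant. The following argument holds for any symmetric $A$, so we may assume $\mu=0$.

Put $S=P^TAP$, $A_0=PSP^T$ and $N=A-A_0$. Since $XNX=0$, every $Y\in\mathcal G$ satisfies

$$0\le\|YNY\|_F^2=2\langle NXN,\Delta\rangle+\mathrm{tr}(N\Delta N\Delta).$$

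Subtracting this quantity from (2) gives

$$f(Y)-f(X)\ge\langle L,\Delta\rangle+\mathrm{tr}\big(S(\Delta P)^T(2A-A_0)\Delta P\big),\qquad L=2M(X)-2NXN.\tag{4}$$

The matrix $L$ commutes with $X$, because $M(X)$ does and $XNXN=NXNX=0$. Using $P_\perp^TNP=P_\perp^TAP$, we find

$$P^TLP=P^TBP+2S^2,\qquad P_\perp^TLP_\perp=P_\perp^TBP_\perp .$$

By Lemma A.1, $\langle L,\Delta\rangle\ge(\mathrm{gap}_P(B)-2\rho^2)\omega$. Also $\|\Delta P\|_F^2=\omega$, so the last term of (4) is at least $-\rho(2\|A\|_2+\rho)\omega$. Since $\omega=\frac12\|\Delta\|_F^2$, the inequality follows.

Now let $d=1$ and $p\ge3$, and let $P$ be a global minimizer. Brickman's theorem [10] states that $\{(x^TAx,x^TBx):\|x\|_2=1\}$ is convex. Apply first-order optimality to the function $(u,v)\mapsto u^2+v$ on this set. It shows that $P$ minimizes $x^T(B+2\mu A)x$ on the unit sphere, where $\mu=P^TAP$. For this $\mu$ we have $\rho=0$ and $g_\mu\ge0$. ∎

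### A.3 Proofs of Theorem 5.1 and Corollary 5.2

Put $\ell=\|A\|_2^2+\kappa$. By (3), $F$ is convex, and its gradient $2M(Y)+2\kappa Y$ is $2\ell$-Lipschitz. The gradient at $X$ commutes with $X$ and has signed gap $2(\delta-\kappa)$. Convexity and Lemma A.1 give

$$F(Y)-F(X)\ge2(\delta-\kappa)\,\mathrm{tr}((I-X)Y),\qquad Y\in\mathcal F.\tag{5}$$

Since $\min_{\mathcal F}F\le f_*\le F(X)$, this proves (ii).

For (i), note that $Y_{k+1}$ minimizes

$$\varphi(Y)=F(Y_k)+\langle\nabla F(Y_k),Y-Y_k\rangle+\ell\|Y-Y_k\|_F^2$$

over $\mathcal F$. We have $F\le\varphi\le F+\ell\|\cdot-Y_k\|_F^2$. Strong convexity of $\varphi$ then yields

$$F(Y_{k+1})+\ell\|Y_{k+1}-X\|_F^2\le\varphi(X)\le F(X)+\ell\|Y_k-X\|_F^2 .$$

By (5) and Lemma A.1, $F(Y_{k+1})-F(X)\ge(\delta-\kappa)\|Y_{k+1}-X\|_F^2$. Combining the two inequalities proves (i).

For the corollary, observe that $0\preceq AYA\preceq\|A\|_2^2I$ on $\mathcal F$. By Weyl's inequality, the $d$-th eigenvalue gap of every $M(Y)$ exceeds $\kappa$. The projector onto the lowest $d$ eigenvectors of $M(Y)$ therefore defines a continuous map from $\mathcal F$ into itself. Brouwer's theorem gives a fixed point, which is a KKT point with $\delta>\kappa$. ∎

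### A.4 A Perturbation Lemma

From now on $A=\mathrm{diag}(\sigma_sI_d,-\sigma_tI_d)$, and the constants in $O(\cdot)$ depend only on $\sigma_s,\sigma_t$. For a matrix partitioned into four $d\times d$ blocks, the subscripts "diag" and "off" denote its block diagonal and block off-diagonal parts. Put

$$\Theta=\mathrm{diag}(\theta_sI,\theta_tI),\qquad\theta_s=\sqrt{\sigma_s^2+\kappa},\qquad\theta_t=\sqrt{\sigma_t^2+\kappa}.$$

Then $\theta_s^{-2}+\theta_t^{-2}=1/\kappa$. For symmetric $\Delta$,

$$\mathrm{tr}(A\Delta A\Delta)+\kappa\|\Delta\|_F^2=\|\Theta\Delta_{\rm diag}\|_F^2.\tag{6}$$

*The point.* Let $0<\gamma\le1$. Choose rationals $\xi_1,\dots,\xi_d\in[\frac13,\frac12]$ such that any two are equal or differ by at least $\gamma$. Indices with equal $\xi_i$ form a *class*. Set

$$P_s=\mathrm{diag}\Big(\frac{1-\xi_i^2}{1+\xi_i^2}\Big),\quad P_t=\mathrm{diag}\Big(\frac{2\xi_i}{1+\xi_i^2}\Big),\quad P=\begin{pmatrix}P_s\\P_t\end{pmatrix},\quad P_\perp=\begin{pmatrix}-P_t\\P_s\end{pmatrix}.$$

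With $D=P_s^2$ and $R=P_sP_t=\mathrm{diag}(r_i)$, we have

$$X=\begin{pmatrix}D&R\\R&I-D\end{pmatrix},\qquad \tfrac{12}{25}\le r_i\le\tfrac12 .$$

The derivative of $D_{ii}$ with respect to $\xi_i$ is $-4r_i/(1+\xi_i^2)<-1$. Hence entries of $D$ in different classes differ by at least $\gamma$.

*The instance.* Let $K$ and $H$ be rational $d\times d$ matrices of spectral norm at most $1$. We require that $H$ be symmetric, and that $K_{ij}=0$ whenever $i,j$ lie in the same class. For rational $\gamma$ and rational $\tau\in(0,1]$, put $\eta=\tau\gamma$ and

$$\hat K=\begin{pmatrix}0&K\\K^T&0\end{pmatrix},\qquad\hat H=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad W=2\eta\hat K+\eta^2\hat H,$$

$$B=2\kappa(I-X)+(I-X)W(I-X)-XWX-2AXA .$$

Then $M(X)$ commutes with $X$, so $P$ is stationary. Moreover,

$$\delta(P)\ge\kappa-\tfrac12\|P^TWP\|_2-\tfrac12\|P_\perp^TWP_\perp\|_2.\tag{7}$$

For $Y\in\mathcal G$ and $\Delta=Y-X$, expanding both sides shows that $\Delta^2=(I-X)\Delta(I-X)-X\Delta X$. Hence $2\langle M(X),\Delta\rangle=\kappa\|\Delta\|_F^2+\mathrm{tr}(W\Delta^2)$. By (2) and (6),

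$$f(Y)-f(X)=\|\Theta\Delta_{\rm diag}\|_F^2+2\eta\langle\Delta_{\rm diag},\{\hat K,\Delta_{\rm off}\}\rangle+\eta^2\mathrm{tr}(\hat H\Delta^2).\tag{8}$$

*The reduced objective.* Let $\mathcal V$ be the group of orthogonal $d\times d$ matrices that are block diagonal with respect to the classes. For $V\in\mathcal V$, put $Z=R(V-I)$ and

$$T_V=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad G_V=\{\hat K,T_V\}=\mathrm{diag}(KZ^T+ZK^T,\ K^TZ+Z^TK),$$

$$\Phi(V)=\mathrm{tr}(\hat HT_V^2)-\|\Theta^{-1}G_V\|_F^2 .$$

Note that $X+T_V=\mathrm{diag}(I,V^T)\,X\,\mathrm{diag}(I,V)$ belongs to $\mathcal G$.

**Lemma A.2.** *There are $\tau_0,C>0$, depending only on $\sigma_s,\sigma_t$, such that the following holds for $\tau\le\tau_0$.*

*(a) For each $Y\in\mathcal G$ there is $V\in\mathcal V$ with $\|T_V\|_F\le C\|Y-X\|_F/\gamma$ and*

$$f(Y)-f(X)\ge\eta^2(\Phi(V)-C\tau d).$$

*If this $V$ equals $I$ and $Y\ne X$, then $f(Y)>f(X)$.*

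*(b) For each $V\in\mathcal V$ there is $Y\in\mathcal G$ with $f(Y)-f(X)\le\eta^2(\Phi(V)+C\tau d)$.*

*Proof.* For any pair $Y,V$, write $T=T_V$, $G=G_V$ and

$$e=\|\Delta_{\rm diag}\|_F,\quad t=\|T\|_F,\quad v=\|\Delta-T\|_F,\quad a=\|\Theta\Delta_{\rm diag}+\eta\Theta^{-1}G\|_F .$$

Since $\|Z\|_2\le1$, we have $t^2\le2d$, $\|G\|_2\le2$ and $\|G\|_F\le2t$. In (8), replace $\Delta_{\rm off}$ by $T$ in the second term and $\Delta$ by $T$ in the third. Completing the square gives

$$f(Y)-f(X)=\eta^2\Phi(V)+a^2+\mathcal R,\qquad|\mathcal R|\le4\eta ev+\eta^2v(2t+v).\tag{9}$$

(a) The $(1,2)$ and $(1,1)$ blocks of $Y^2=Y$ give

$$[D,Y_{12}]=-\Delta_{11}Y_{12}-Y_{12}\Delta_{22},\qquad Y_{12}Y_{12}^T=Y_{11}-Y_{11}^2 .$$

Let $E$ be obtained from $Y_{12}$ by setting all entries between different classes to zero. Then $\|E\|_2\le1$, and the first identity gives $\|Y_{12}-E\|_F=O(e/\gamma)$. Since $R^2=D-D^2$, the second identity then gives $\|EE^T-R^2\|_F=O(e/\gamma)$.

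Take a polar decomposition $E=(EE^T)^{1/2}V$ class by class, so that $V\in\mathcal V$. On each class, $R$ is a scalar $r\ge12/25$, and every $x\ge0$ satisfies $|x-r|\le|x^2-r^2|/r$. Applying this to the singular values of $E$ gives $\|E-RV\|_F=O(e/\gamma)$. Therefore

$$v=O(e/\gamma),\tag{10}$$

which also proves the bound on $\|T_V\|_F$.

By (10), $\eta v=O(\tau e)$, so $|\mathcal R|=O(\tau)(e^2+\eta^2t^2)$. The definition of $a$ gives $e^2=O(a^2+\eta^2t^2)$. For sufficiently small $\tau_0$, (9) now yields

$$f(Y)-f(X)\ge\eta^2\Phi(V)+\tfrac12a^2-O(\tau\eta^2t^2).$$

This proves the stated inequality. If $V=I$, then $t=\Phi(V)=0$ and $a=\|\Theta\Delta_{\rm diag}\|_F$. In that case (10) shows that $a=0$ only if $Y=X$.

(b) The two diagonal blocks of $G$ are symmetric, and their $(i,j)$ entries vanish when $i,j$ lie in the same class. Dividing entrywise by the differences of the entries of $D$ gives a skew-symmetric $\Omega=\mathrm{diag}(\Omega_1,\Omega_2)$ with

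$$[\Omega,X_{\rm diag}]=-\eta\Theta^{-2}G,\qquad\|\Omega\|_F=O(\tau t).$$

Let $Y=\exp(\Omega)(X+T)\exp(-\Omega)\in\mathcal G$. Conjugation by $\exp(s\Omega)$, for real $s$, preserves the Frobenius norm and acts separately on the diagonal and off-diagonal parts. Taylor's formula therefore gives

$$\|\Delta_{\rm diag}+\eta\Theta^{-2}G\|_F\le\tfrac12\|[\Omega,[\Omega,X_{\rm diag}]]\|_F\le\|\Omega\|_F\,\eta\|\Theta^{-2}G\|_2=O(\tau\eta t),$$

$$\|\Delta_{\rm off}-T\|_F\le\|[\Omega,X_{\rm off}+T]\|_F=O(\tau t).$$

Thus $a=O(\tau\eta t)$ and $e=O(\eta t)$. Since $\eta\le\tau$, also $v=O(\tau t)$. In (9) we obtain $a^2+|\mathcal R|=O(\tau\eta^2d)$. ∎

### A.5 Proof of Theorem 6.1(i)

Deciding whether a graph on $d$ vertices has a clique of size $k$, where $2\le k\le d$, is NP-complete [11]. Put $J_{ij}=-4$ for edges and $J_{ij}=2d^2$ for non-edges. For $z\in\{0,1\}^d$, define

$$h(z)=(2k-3)\sum_iz_i+\sum_{i<j}J_{ij}z_iz_j .$$

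If the support of $z$ is not a clique, then $h(z)\ge2d^2-2d(d-1)\ge1$. If it is a clique of size $m$, then $h(z)=m(2k-1-2m)$. So $\min h\le-1$ if a $k$-clique exists. Otherwise $h(z)\ge1$ for every $z\ne0$.

In Appendix A.4, take $\gamma=1/(6d)$ and $\xi_i=\frac13+i\gamma$. All classes are singletons, so $\mathcal V$ consists of the matrices $V=I-2\,\mathrm{diag}(z)$. For diagonal $H$, substituting $Z=-2R\,\mathrm{diag}(z)$ gives

$$\Phi(V)=\sum_i(4r_i^2H_{ii}-\ell_i)z_i-\frac{16}{\kappa}\sum_{i<j}r_ir_jK_{ij}K_{ji}z_iz_j,$$

where $\ell_i=8r_i^2\sum_j(K_{ji}^2/\theta_s^2+K_{ij}^2/\theta_t^2)$. Set

$$K_{ij}=b,\quad K_{ji}=-\frac{b\kappa J_{ij}}{16r_ir_j}\quad(i<j),\qquad H_{ii}=\frac{\ell_i+b^2(2k-3)}{4r_i^2}.$$

Here $b$ is a sufficiently small positive rational constant times $d^{-3}$, which ensures $\|K\|_2,\|H\|_2\le1$. Then $\Phi(V)=b^2h(z)$.

Choose a rational $\tau\le\tau_0$ of polynomial bit length with $C\tau d<b^2$ and $3\tau\le\epsilon\kappa$. The instance is rational and is constructed in polynomial time. Since $\|W\|_2\le3\tau$, (7) shows that $P$ is a KKT point with gap at least $(1-\epsilon)\kappa$.

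Every $V\ne I$ has $\|T_V\|_F\ge1$. For $Y$ close to $X$, Lemma A.2(a) must therefore produce $V=I$. Hence $P$ is a strict local minimizer.

If there is no $k$-clique, Lemma A.2(a) gives $f(Y)>f(X)$ for every $Y\ne X$. If there is a $k$-clique, Lemma A.2(b) gives a $Y$ with $f(Y)<f(X)$. Thus $P$ is a global minimizer exactly when there is no $k$-clique. ∎

### A.6 Proof of Theorem 6.1(ii)

To obtain an error proportional to $\epsilon d$, we use only six classes. The group $\mathcal V$ is then continuous, and we need a way to force its elements close to sign matrices. We use two published facts.

- There is $\zeta>0$ with the following property. For graphs of maximum degree three on $\nu$ vertices, it is NP-hard to approximate within $\zeta\nu$ the least number $u_*$ of edges left uncut by a bipartition [12].
- Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For primes $q$, the Cayley graphs of $SL_2(\mathbb F_q)$ with these generators have a spectral gap bounded below by a positive absolute constant. This is a consequence of Selberg's theorem [13, Section 4.4].

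Every irreducible representation occurs in the regular representation. The second fact therefore implies that, in every orthogonal representation of $SL_2(\mathbb F_q)$, a vector $x$ and its group average $\bar x$ satisfy

$$\|x-\bar x\|=O(\|g_1x-x\|+\|g_2x-x\|).\tag{11}$$

Let $\Gamma$ be the adjacency matrix of a graph as in the first fact. Choose a prime $q\in[2\nu,4\nu]$, and put $m=q+1$ and $n=\nu m$. Let $\pi$ be the permutation representation of $SL_2(\mathbb F_q)$ on the $m$ points of the projective line.

Take the Sylvester–Hadamard matrix whose order lies in $(m/2,m]$. Choose $\nu$ of its rows and pad them with ones. This gives $\chi_1,\dots,\chi_\nu\in\{\pm1\}^m$ with $\|\chi_i-\chi_j\|_2^2\ge m$ for $i\ne j$. Define the orthogonal matrices

$$U_0=I_n,\quad U_1=I_\nu\otimes\pi(g_1),\quad U_2=I_\nu\otimes\pi(g_2),\quad U_3=\bigoplus_{i=1}^\nu\mathrm{diag}(\chi_i).$$

They commute with $\Sigma_x=\mathrm{diag}(x)\otimes I_m$ for every $x\in\mathbb R^\nu$.

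**Lemma A.3.** *For every orthogonal $Q$ of order $n$, there is $x\in\{\pm1\}^\nu$ with*

$$\|Q-\Sigma_x\|_F=O(\beta),\qquad\beta=\sqrt\nu+\sum_{j=1}^3\|[Q,U_j]\|_F .$$

*Proof.* Let $\bar Q$ be the average of $Q$ under conjugation by the matrices $I_\nu\otimes\pi(g)$. By (11), $\|Q-\bar Q\|_F=O(\beta)$. The action on the projective line is doubly transitive, so

$$\bar Q=Q'\otimes(I-\Pi)+Q''\otimes\Pi,\qquad\Pi=\mathbf 1\mathbf 1^T/m .$$

Here $\|Q'\|_2,\|Q''\|_2\le\|\bar Q\|_2\le1$. Hence $\|\bar Q-Q'\otimes I\|_F\le2\sqrt\nu$, and $\|Q-Q'\otimes I\|_F=O(\beta)$. It follows that

$$m\sum_{i\ne j}(Q'_{ij})^2\le\sum_{i,j}(Q'_{ij})^2\|\chi_i-\chi_j\|_2^2=\|[Q'\otimes I,U_3]\|_F^2=O(\beta^2).$$

Thus $\|Q-\Sigma_y\|_F=O(\beta)$, where $y_i=Q'_{ii}\in[-1,1]$. The columns of $Q$ are unit vectors, so each column of $Q-\Sigma_y$ belonging to vertex $i$ has norm at least $1-|y_i|$. Replacing each $y_i$ by a nearest sign therefore at most doubles the distance. ∎

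*The reduced problem.* Let $d=6n$, with six classes of size $n$, and let $w\ge1$ be an integer. Define a skew-symmetric $K^0$ whose only nonzero blocks above the diagonal are

$$K^0_{12}=\Gamma'=\Gamma\otimes I_m,\qquad K^0_{1,3+j}=wU_j,\qquad K^0_{2,3+j}=wI_n\qquad(0\le j\le3).$$

Summing the block norms along rows gives $\|K^0\|_2\le4w+3$. For $V=\mathrm{diag}(V_1,\dots,V_6)\in\mathcal V$, put

$$\Psi(V)=\tfrac12\|VK^0+K^0V^T\|_F^2 .$$

Written out in blocks, this is

$$\Psi(V)=\|V_1\Gamma'+\Gamma'V_2^T\|_F^2+w^2\sum_{j=0}^3\Big(\|V_1U_j+U_jV_{3+j}^T\|_F^2+\|V_2+V_{3+j}^T\|_F^2\Big).$$

Suppose that $x\in\{\pm1\}^\nu$ leaves $u(x)$ edges uncut. The choice $V_1=V_2=\Sigma_x$ and $V_{3+j}=-\Sigma_x$ gives $\Psi=8m\,u(x)$. Hence $\min\Psi\le8mu_*\le12n$.

At a minimizer of $\Psi$, the triangle inequality now gives $\|V_1U_j-U_jV_2\|_F=O(\sqrt n/w)$ for every $j$. Using $j=0$, we obtain the same bound for $\|V_1-V_2\|_F$ and for each $\|[V_1,U_j]\|_F$. By Lemma A.3, both $V_1$ and $V_2$ lie within $O((w^{-1}+m^{-1/2})\sqrt n)$ of one sign matrix $\Sigma_x$. Since $\|\Gamma'\|_2\le3$, the first term of $\Psi$ is then at least $8m\,u(x)-O((w^{-1}+m^{-1/2})n)$. Consequently,

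$$\min_{\mathcal V}\Psi=8mu_*+O\big((w^{-1}+m^{-1/2})n\big).\tag{12}$$

*The DACoM instance.* In Appendix A.4, take $H=0$ and $K=K^0/(4w+3)$. On the $k$-th class take $\xi_i=\frac13+k\gamma$, where $\gamma\le\frac1{36}$. In spectral norm,

$$P_s=\tfrac45I+O(\gamma),\qquad P_t=\tfrac35I+O(\gamma),\qquad R=r_0I+O(\gamma),\qquad r_0=\tfrac{12}{25}.$$

Because $K$ is skew-symmetric,

$$P^T\hat KP=P_\perp^T\hat KP_\perp=P_sKP_t-P_tKP_s,$$

and this matrix has spectral norm $O(\gamma)$. By (7),

$$\delta(P)\ge\kappa-O(\tau\gamma^2).\tag{13}$$

For fixed $\tau$, this bound on the shortfall of the gap has the same order as the scale $\eta^2$ of the reduced objective.

Skew-symmetry also shows that $G_V$ is within $O(\gamma\sqrt d)$, in Frobenius norm, of

$$r_0\,\mathrm{diag}(KV^T-VK,\ V^TK-KV).$$

Both $KV^T-VK$ and $V^TK-KV$ have squared Frobenius norm

$$2\|K\|_F^2-2\,\mathrm{tr}(K^TVKV)=4\|K\|_F^2-\frac{2\Psi(V)}{(4w+3)^2}.$$

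Using $\theta_s^{-2}+\theta_t^{-2}=1/\kappa$, we get

$$\Phi(V)=\frac{r_0^2}{\kappa}\left(\frac{2\Psi(V)}{(4w+3)^2}-4\|K\|_F^2\right)+O(\gamma d).$$

By Lemma A.2, $f_*-f(P)=\eta^2(\min\Phi+O(\tau d))$. Together with (12), this yields

$$\frac{(4w+3)^2}{16n}\left(\frac{\kappa(f_*-f(P))}{r_0^2\eta^2}+4\|K\|_F^2\right)=\frac{u_*}{\nu}+O(w^{-1}+m^{-1/2})+O\big(w^2(\tau+\gamma)\big).\tag{14}$$

*Choice of constants.* First fix $w$ and a lower bound on $\nu$ so that the first error term in (14) is at most $\zeta/3$. Smaller graphs can be solved by enumeration.

Next fix positive rationals $\tau\le\tau_0$ and $\gamma_0\le1/36$ so small that two conditions hold for all $\gamma\le\gamma_0$. The second error term in (14) is at most $\zeta/3$, and (13) gives $\delta(P)\ge\kappa(1-\gamma^2/\gamma_0^2)$.

Finally, fix $c_1>0$ so that an error of $c_1\eta^2d$ in $f_*$ changes the left side of (14) by at most $\zeta/3$. None of these constants depends on $\epsilon$ or on the graph.

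Given $\epsilon$, choose a rational $\gamma\in[\frac12\gamma_0\sqrt\epsilon,\gamma_0\sqrt\epsilon]$. The instance is rational and is constructed in polynomial time, and $P$ is a KKT point with gap at least $(1-\epsilon)\kappa$. Put $c=c_1\tau^2\gamma_0^2/(4\kappa)$, so that $c\,\epsilon\kappa d\le c_1\eta^2d$. By (14), an approximation of $f_*$ within $c\,\epsilon\kappa d$ determines $u_*$ within $\zeta\nu$, which is NP-hard. ∎
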